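\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\hat d^1_r(x^0)}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Distance to the boundary from point clouds]{Distance to the Boundary from Point Clouds: A Short Proof of the First-Order Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the nonasymptotic error bounds of Calder, Park and Slep\v{c}ev for their estimator of the distance from a sample point to the boundary of a domain. Whenever the estimator errs, a vector determined by at most $d$ further sample points certifies the error. Conditioning on those points leaves a question about independent real random variables. The proof needs neither an error bound for the estimated normal nor a covering of the sphere. It recovers the original constants, up to one misprinted factor, with slightly stronger conclusions.
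\end{abstract}

\maketitle

\subsection*{Notation}
\begin{itemize}\addtolength{\itemindent}{30pt}
\item[$\Omega$:] bounded open domain in $\R^d$, $d\ge1$.
\item[$d_\Omega$:] distance to $\partial\Omega$. We write $\partial_a\Omega=\{x\in\Omega: d_\Omega(x)\le a\}$.
\item[$B(x,r)$:] closed Euclidean ball. Its volume is $\omega_dr^d$, and $\omega_0=1$.
\item[$\X$:] the sample $\{x^1,\dots,x^n\}$, where $n\ge 2$.
\item[$r,\ \eps$:] radius of the neighborhoods and width of the boundary strip.
\item[$C_x,C_y,C_r$:] constants given in \eqref{eq:constants} and Theorem \ref{thm:main}.
\end{itemize}

\section{Introduction}

We consider the task of estimating, from a random sample of an unknown domain, how far each sample point is from the boundary. Calder, Park and Slep\v{c}ev \cite{CPS} average the displacements from a point to its neighbors within radius $r$, and then measure how far the neighbors extend in the opposite direction. Their main result \cite[Theorem 3.3]{CPS} says that, for $r\gtrsim(\log n/n)^{1/(d+2)}$, this estimator has error $O(r^2)$ near the boundary and is at least $r/2-O(r^2)$ in the interior, with explicit constants. The purpose of this paper is to prove that theorem more simply.

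The difficulty is that the direction of measurement depends on all the points being measured. Our approach is to replace it by a vector that depends on very few of them. If the estimate is too large, the sample point responsible, shifted along the true normal, has negative inner product with the sum of the other displacements. If the estimate is too small, a polytope cut out by the sample has a vertex of norm at least one, and a vertex depends on at most $d$ sample points. In both cases we condition on these points and use the independence of the rest.

\subsection{Setting}
The setting is that of \cite{CPS}. The domain $\Omega$ has an inward unit normal $\nu(x^*)$ at each $x^*\in\partial\Omega$, and $\overline\Omega$ and $\R^d\setminus\Omega$ both have reach at least $R$. We use this assumption in its standard form \cite[Theorem 4.18]{Federer}: for every $x^*\in\partial\Omega$,
\begin{equation}\label{eq:reach}
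\begin{aligned}
-2R\,(x-x^*)\cdot\nu(x^*)&\le|x-x^*|^2 &&\text{if } x\in\Omega,\\
2R\,(x-x^*)\cdot\nu(x^*)&\le|x-x^*|^2 &&\text{if } x\notin\Omega.
\end{aligned}
\end{equation}
That is, open balls of radius $R$ touch $\partial\Omega$ at $x^*$ from outside and from inside. The points of $\X$ are independent with density $\rho$. This density vanishes off $\Omega$, and on $\Omega$ it is $L$-Lipschitz with $0<\rho_{\min}\le\rho\le\rho_{\max}$.

\subsection{Estimation of the distance to the boundary}
For $x^0\in\X$ let
\[
S=\sum_{x^i\in B(x^0,r)\cap\X}(x^i-x^0),\qquad \hat\nu=\frac{S}{|S|},
\]
with $\hat\nu=0$ if $S=0$. The first-order distance estimator of \cite{CPS} is
\begin{equation}\label{eq:estimator}
\boxed{\hd=\max_{x^i\in B(x^0,r)\cap\X}(x^0-x^i)\cdot\hat\nu.}
\end{equation}
It is nonnegative, because $x^0$ itself takes part in the maximum.

\subsection{The boundary test}
The associated test sets $\widehat T^1_{\eps,r}(x^0)=1$ if $\hd<3\eps/2$, and $\widehat T^1_{\eps,r}(x^0)=0$ otherwise. Assumptions 1.1 and 1.2 of \cite{CPS} relate the two length scales as follows.

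\begin{assumption}\label{ass}
$\dfrac{r^2}{R}\le\eps\le\dfrac{r}{3\sqrt d}$.
\end{assumption}

For suitable $r$ and $\eps$, with $\eps$ of order $(\log n/n)^{2/(d+2)}$, the error bounds imply that with high probability the test accepts every sample point in $\partial_\eps\Omega$ and none outside $\partial_{2\eps}\Omega$. See Corollary \ref{cor:test}.

\subsection{Related works}
The only earlier proof of the theorem that we know is the one in \cite{CPS}, whose arXiv numbering we follow. There the upper bound comes from an estimate of $|\hat\nu-\nu|$ (Theorem 2.6). That estimate combines a bias bound (Lemma 2.2), an expansion of the normalizing factor (in Lemma 2.4), and Bernstein's inequality in each coordinate followed by a second normalization (Lemma 2.5). The lower bound (Lemma 3.1 and Appendix A) uses a net on the sphere, a bound on its size, a covering lemma for spherical segments, and a mesh parameter that is tuned afterwards. Of these steps we keep only the bias bound. It and the underlying comparison with half-spaces are due to \cite{CPS}, and we reprove both in Section \ref{sec:prelim}. As in \cite{CPS}, our lower bound rests on the fact that a slab of thickness $t$ carries mass of order $tr^{d-1}$.

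Our probabilistic tools are classical. The vertex count in Lemma \ref{lem:lower} is a polar form of the facet count that Dyer, F\"uredi and McDiarmid \cite{DFM} used for random convex hulls; see also \cite[Lemma 3]{CTV}. Lemma \ref{lem:upper} ends with the usual exponential moment bound \cite{BLM}. Separating one summand from the local sum also appears in the work of Hickok, Galanti, Al Dalahmah and Blumberg \cite{HGAB}. They study a different statistic, the fraction of neighbors on one side of the hyperplane normal to $S$, for uniform samples of a ball or half-ball. Our contribution is the reduction of the two error events of \eqref{eq:estimator} to these tools.

Among other approaches to boundary detection, Aaron and Cholaquidis \cite{AC} use the size of the displacement of a local barycenter. Aamari, Aaron and Levrard \cite{AAL} use Voronoi cells to estimate the boundary in Hausdorff distance at the rate $(\log n/n)^{2/(d+1)}$.

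\medskip
\textbf{Outline.} Section \ref{sec:prelim} contains two deterministic estimates. Section \ref{sec:main} proves the two tail bounds and substitutes the constants. Appendix \ref{app} shows that the misprint noted in Remark \ref{rmk:compare} has to be corrected.

\section{Preliminary results}\label{sec:prelim}

From now on $r\le R/2$. We label the sample so that $x^0=x^n$, condition on this point, and move it to the origin. Probabilities are conditional on $x^0$ unless stated otherwise. Write
\[
B=B(0,r),\qquad \alpha=d_\Omega(x^0),\qquad s=\frac{r^2}{R},\qquad z^i=\one_B(x^i)\,x^i\quad(1\le i\le n-1).
\]
The $z^i$ are independent copies of a random vector $z$, and $S=\sum_i z^i$. We also set
\begin{equation}\label{eq:constants}
C_x=2\omega_{d-1}+\frac{LR\omega_d}{\rho_{\min}},\qquad
C_y(x^0)=\frac{\omega_{d-1}}{d+1}\Big(1-\frac{(\alpha-s)^2}{r^2}\Big)^{\frac{d+1}{2}},\qquad
\beta=\frac{C_xr}{R\omega_d},
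\end{equation}
where $C_y(x^0)$ is defined when $|\alpha-s|<r$.

\begin{lemma}[Comparison with half-spaces]\label{lem:slab}
There is a unit vector $\nu$ such that
\[
B\cap\{x\cdot\nu>s-\alpha\}\ \subset\ B\cap\Omega\ \subset\ \{x\cdot\nu\ge-s-\alpha\}.
\]
\end{lemma}

\begin{proof}
If $\alpha>r$, then $B\subset\Omega$ and any $\nu$ will do. Otherwise let $\nu=\nu(x^*)$, where $x^*$ is the boundary point nearest to $0$, so that $x^*=-\alpha\nu$. For $x\in B$ put $\eta=(x-x^*)\cdot\nu=x\cdot\nu+\alpha$. Then
\[
|x-x^*|^2=|x|^2+2\alpha\eta-\alpha^2\le r^2+2\alpha\eta.
\]
By \eqref{eq:reach}, $-2(R+\alpha)\eta\le r^2$ if $x\in\Omega$, and $2(R-\alpha)\eta\le r^2$ if $x\notin\Omega$. Since $\alpha\le R/2$, these give $\eta\ge-s$ and $\eta\le s$ respectively.
\end{proof}

\begin{lemma}[Mean displacement]\label{lem:mean}
If $|\alpha-s|<r$, then
\[
\big|\E z-\rho(0)C_y(x^0)r^{d+1}\nu\big|\le\rho(0)C_xr^ds.
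\]
\end{lemma}

\begin{proof}
Let $H=\{x\cdot\nu>s-\alpha\}$. Slicing orthogonally to $\nu$ gives
\[
\int_{B\cap H}x\,dx=\nu\,\omega_{d-1}\int_{s-\alpha}^r\tau(r^2-\tau^2)^{\frac{d-1}2}\,d\tau=C_y(x^0)r^{d+1}\nu .
\]
By Lemma \ref{lem:slab}, $B\cap\Omega$ and $B\cap H$ differ only within a slab of thickness $2s$. So the quantity to be estimated is at most
\[
r\int_B|\rho-\rho(0)\one_H|\,dx\le r\big(Lr\cdot\omega_dr^d+\rho(0)\cdot2s\,\omega_{d-1}r^{d-1}\big)\le\rho(0)C_xr^ds.\qedhere
\]
\end{proof}

\section{Nonasymptotic error bounds for the distance estimator and the boundary test}\label{sec:main}

We begin with one tail bound for each direction of error.

\begin{lemma}[Underestimation]\label{lem:lower}
Let $n>d$, $h=\alpha\wedge\frac{r}{\sqrt2}$ and $s<t<h$. Put
\[
A=\omega_{d-1}\big(r^2-(h-s)^2\big)^{\frac{d-1}2},\qquad p=\tfrac12\rho_{\min}A\,(t-s).
\]
Then
\[
\P\big(\hd<h-t\big)\le(n+2d)^d\,e^{-(n-1-d)p}.
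\]
\end{lemma}

\begin{proof}
Let $a=h-t>0$. For a unit vector $u$, the cylinder
\[
\big\{\tau u+y:\ a<\tau<h-s,\ \ y\perp u,\ \ |y|^2\le r^2-(h-s)^2\big\}
\]
lies in $B$ and has volume $A(t-s)$. At least half of it has $y\cdot\nu\ge0$. That part lies in $\Omega$ by Lemma \ref{lem:slab}, since there $(\tau u+y)\cdot\nu\ge-\tau>s-\alpha$. Taking $u=w/|w|$, we get
\begin{equation}\label{eq:cap}
\P(z\cdot w>a)\ge p\qquad\text{for every fixed $w$ with }|w|\ge1 .
\end{equation}

Now consider the polytope
\[
K=\{w\in[-1,1]^d:\ z^i\cdot w\le a\ \text{ for all }i\},
\]
which is defined by $n-1+2d$ inequalities. If $\hd<a$, then $K$ contains a unit vector. Indeed, it contains $-\hat\nu$ when $S\ne0$, and outside a null event $S=0$ forces every $z^i$ to vanish, so that $K$ is the whole cube. By convexity of the norm, $K$ then has a vertex $w$ with $|w|\ge1$.

A vertex is the unique solution of some $d$ of the defining inequalities, taken as equations. Fix one of the at most $(n+2d)^d$ choices, and condition on the at most $d$ vectors $z^i$ that it involves. If the equations have a unique solution $w$, it is now fixed. If moreover $|w|\ge1$, then by \eqref{eq:cap} the remaining $z^j$ all satisfy $z^j\cdot w\le a$ with probability at most $(1-p)^{n-1-d}$. Summing over the choices proves the lemma.
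\end{proof}

\begin{lemma}[Overestimation]\label{lem:upper}
If $|\alpha-s|<r$ and $C_y(x^0)\,t\ge13\,C_xs$, then
\[
\P\big(\hd>\alpha+s+t\big)\le n\exp\Big(-7(n-2)\frac{\rho_{\min}^2}{\rho_{\max}}\,\omega_dr^d\beta^2\Big).
\]
\end{lemma}

\begin{proof}
Let $b=\alpha+s+t$. If $\hd>b$, then $z^i\cdot\hat\nu<-b$ for some $i$. In particular $z^i\in B\cap\Omega$ and $|z^i|>b$. Put
\[
w=z^i+b\nu .
\]
Then $w\cdot\hat\nu<-b+b=0$, so $w\cdot S<0$. On the other hand $w\cdot z^i\ge|z^i|(|z^i|-b)>0$. Together with Lemma \ref{lem:slab}, this gives
\begin{equation}\label{eq:witness}
|w|\le2r,\qquad w\cdot\nu\ge t,\qquad \sum_{j\ne i}w\cdot z^j<0 .
\end{equation}

Fix $i$ and condition on a value of $z^i$ for which the first two inequalities hold. The sum in \eqref{eq:witness} then consists of $n-2$ independent copies of $Y=w\cdot z$. We have $|Y|\le M:=2r^2$ and $\P(Y\ne0)\le q:=\rho_{\max}\omega_dr^d$. By Lemma \ref{lem:mean},
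\[
\mu:=\E Y\ge\rho(0)r^{d+1}\big(C_y(x^0)t-2C_xs\big)\ge11\rho_{\min}\omega_d\beta r^{d+2}.
\]
Let $\theta=\mu/(2M^2q)$. Since $\mu\le Mq$, we have $|\theta Y|\le\frac12$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ therefore gives
\[
\E e^{-\theta Y}\le1-\theta\mu+\theta^2M^2q=1-\frac{\mu^2}{4M^2q}\le\exp\Big(-\frac{121}{16}\,\frac{\rho_{\min}^2}{\rho_{\max}}\,\omega_dr^d\beta^2\Big).
\]
By Markov's inequality, the sum in \eqref{eq:witness} is negative with probability at most $(\E e^{-\theta Y})^{n-2}$. Summing over $i$ proves the lemma.
\end{proof}

It remains to substitute the constants of \cite{CPS}. That paper gives $C_y$ two values, and we treat both.

\begin{theorem}[Error bounds for the distance estimator]\label{thm:main}
Let $\gamma>2$, $n\ge2$ and $x^0\in\X$, and let $\eps,r>0$ satisfy Assumption \ref{ass}. Let either
\[
\textup{(a)}\quad C_y=C_y(x^0),\ \text{where this is defined},\qquad\text{or}\qquad\textup{(b)}\quad C_y=\frac{\omega_{d-1}}{2(d+1)},
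\]
and put
\[
C_r=\frac1R\max\left[\left(\frac{3\gamma\rho_{\max}d^2\omega_dR^2}{C_x^2\rho_{\min}^2}\right)^{\frac1{d+2}},\
\left(\frac{4\gamma RC_yd^22^{(d-1)/2}}{13\rho_{\min}\omega_{d-1}C_x}\right)^{\frac1{d+1}}\right].
\]
In case \textup{(a)} the second entry of the maximum may be omitted. Suppose that
\begin{equation}\label{eq:range}
RC_r\Big(\frac{\log n}{n}\Big)^{\frac1{d+2}}\le r\le\frac{RC_y}{2C_x}.
\end{equation}
Then, with probability at least $1-n^{-\gamma}$,
\begin{equation}\label{eq:lower}
\hd\ge\Big(d_\Omega(x^0)\wedge\frac r{\sqrt2}\Big)-\frac{13C_x}{RC_y}r^2 .
\end{equation}
If $d_\Omega(x^0)\le2\eps$, then also, with probability at least $1-n^{-\gamma}$,
\begin{equation}\label{eq:upper}
\hd\le d_\Omega(x^0)+\Big(\frac{13C_x}{RC_y}+\frac1R\Big)r^2 .
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rmk:compare}
Theorem 3.3 of \cite{CPS} has $r/2$ in place of $r/\sqrt2$ in \eqref{eq:lower}, and failure probability $2dn^{-\gamma}$ in \eqref{eq:upper}. It also assumes $n\ge d\vee(1+RC_y/(13C_xr))$, which implies $n\ge2$. Its statement refers to choice (a), and for that choice Theorem \ref{thm:main} contains it with the constants as printed.

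Choice (b) is the one listed in \cite[Appendix D]{CPS}, and it is needed deep in the interior, where (a) is undefined. Here there is one discrepancy: the factor $R$ in the second entry of $C_r$ is missing in \cite{CPS}, where it is dropped in the choice of $t$ in the proof. For $R\le1$ the printed hypothesis implies ours. For large $R$ and $d$ the statement without this factor is false, as Appendix \ref{app} shows.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t=13C_xs/C_y$.

1. \emph{Sizes of the parameters.} In both cases
\[
C_y\le\frac{\omega_{d-1}}{d+1}=\int_{B(0,1)}(x_d)_+\,dx\le\frac{\omega_d}2\qquad\text{and}\qquad C_y\le\frac{C_x}4.
\]
Hence $t\ge52s$, and \eqref{eq:range} gives $r\le R/8$ and $\beta\le\frac14$. The condition imposed by the first entry of $C_r$ reads
\begin{equation}\label{eq:first}
n\rho_{\min}\omega_dr^d\beta^2\ge3\gamma d^2\,\frac{\rho_{\max}}{\rho_{\min}}\log n .
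\end{equation}
Since $\Omega$ contains a ball of radius $r$, we have $\rho_{\min}\omega_dr^d\le1$. Thus $n\ge48\gamma d^2\log2\ge20d$.

2. \emph{Upper bound.} Suppose $\alpha\le2\eps$. By Assumption \ref{ass}, $(\alpha-s)^2/r^2\le4\eps^2/r^2\le1/(d+1)$. Bernoulli's inequality gives $C_y(x^0)\ge\omega_{d-1}/(2(d+1))$, so $C_y(x^0)\ge C_y$ in both cases. By Lemma \ref{lem:upper}, \eqref{eq:first} and $n-2\ge n/2$, the bound \eqref{eq:upper} fails with probability at most $n^{1-10\gamma}\le n^{-\gamma}$.

3. \emph{Lower bound.} We use the notation of Lemma \ref{lem:lower}. Since $\hd\ge0$, we may assume $t<h$. We claim that
\[
n\rho_{\min}At\ge4\gamma d^2\log n .
\]
In case (b) this follows from the second entry of $C_r$, because $A\ge\omega_{d-1}(r/\sqrt2)^{d-1}$ and $(\log n)/n\le1$. In case (a), $0<h-s\le\alpha-s$ gives $A\ge C_yr^{d-1}$. Hence $At\ge13\omega_dr^d\beta$, and the claim follows from \eqref{eq:first}.

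As $t\ge52s$, the claim gives $np\ge1.9\gamma d^2\log n$. As $n\ge20d$, we have $n-1-d\ge0.9n$ and $n+2d\le n^{5/4}$. By Lemma \ref{lem:lower} and $\gamma>2$, the bound \eqref{eq:lower} fails with probability at most $n^{1.25d-1.7\gamma d^2}\le n^{-\gamma}$.
\end{proof}

The guarantee for the test follows as in \cite[Corollaries 3.5 and 3.8]{CPS}.

\begin{corollary}[Accuracy of the boundary test]\label{cor:test}
Assume the hypotheses of Theorem \ref{thm:main} with choice \textup{(b)}, and let $\eps>\big(\frac{26C_x}{C_y}+2\big)\frac{r^2}R$. Then, with unconditional probability at least $1-n^{1-\gamma}$,
\[
\X\cap\partial_\eps\Omega\ \subset\ \{x\in\X:\widehat T^1_{\eps,r}(x)=1\}\ \subset\ \partial_{2\eps}\Omega .
\]
\end{corollary}

\begin{proof}
With $t$ as above, the hypothesis says $s+t<\eps/2$. If $\alpha\le\eps$, then \eqref{eq:upper} gives $\hd<3\eps/2$. If $\alpha\ge2\eps$, then \eqref{eq:lower} gives $\hd>3\eps/2$, since $2\eps\le2r/3<r/\sqrt2$. So each sample point is misclassified with probability at most $n^{-\gamma}$, and we sum over the $n$ points.
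\end{proof}

\appendix
\section{The factor $R$ in the constant $C_r$}\label{app}

This appendix is not used in the proofs above. We show that with choice (b) the lower bound of \cite[Theorem 3.3]{CPS} can fail if the factor $R$ is removed from the second entry of $C_r$.

Let $\rho$ be uniform on a ball $\Omega$ of radius $R$, and take
\[
L=0,\qquad\gamma=3,\qquad k=208(d+1),\qquad r=\frac Rk,\qquad\eps=\frac{r^2}R,\qquad n=d^6k^d .
\]
Then $C_x/C_y=4(d+1)$ and $13C_xr^2/(RC_y)=r/4$. Assumption \ref{ass}, the upper bound in \eqref{eq:range}, and the condition on $n$ in Remark \ref{rmk:compare} all hold. Since $\omega_d\le2\omega_{d-1}$, we have $\beta\ge1/k$. So \eqref{eq:first} holds once $d^6\ge9d^2k^2\log n$. This is true for large $d$, whatever $R$ is, because $\log n=O(d\log d)$. Without the factor $R$, the second entry of $C_r$ only requires $R/k\ge c(d)R^{d/(d+1)}$ for some $c(d)$ independent of $R$, and this holds for large $R$.

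The conclusion would be that $\hd\ge r/4$ with probability at least $1-n^{-3}$ whenever $\alpha>r$. Such points carry mass $(1-1/k)^d>0.99$.

Suppose that $\hd\ge r/4$, so that $-z^i\cdot S/|S|\ge r/4$ for some $i$. Adding $-z^i$ to $S$ cannot increase its angle with $-z^i$. Hence $S'=S-z^i$ is nonzero and $-z^i\cdot S'/|S'|\ge r/4$. The vector $S'$ is independent of $z^i$, and for a unit vector $u$ the cap $B\cap\{x\cdot u\ge r/4\}$ lies in a ball of radius $r\sqrt{15/16}$. Therefore
\[
\P\big(\hd\ge r/4\big)\le nk^{-d}\Big(\frac{15}{16}\Big)^{d/2}=d^6\Big(\frac{15}{16}\Big)^{d/2},
\]
which tends to $0$ as $d\to\infty$.

\end{document}
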